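\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}
\newcommand{\convD}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Quasi-Bayesian Limit Theorem\\ for Production Frontiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the limit theorem of Liu, Yang, and Zhang for the quasi-Bayesian estimator of a production frontier. The proof uses neither point processes nor an argmin theorem for random functions, and it dispenses with their Lipschitz and growth conditions. The coverage of the posterior intervals then follows from a first-order condition.
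\end{abstract}

\section{Introduction}
\label{sec:intro}
A production frontier records the largest output attainable from given inputs. It is the endpoint of a distribution, so the most informative observations are extreme ones, and these are not asymptotically normal. \cite{LYZ22}, henceforth LYZ, estimate the frontier by applying Bayes' rule to finitely many extreme quantile estimates, with their limiting density in the role of the likelihood. Their main result, Theorem 4.1, gives the limiting distribution of this estimator.

In this article, we prove that theorem from two observations. First, the self-normalized quantile estimates depend only on ratios of order statistics, and ratios of \emph{uniform} order statistics have the same law at every sample size. Second, the rescaled posterior risk is one deterministic function, which depends on the sample only through a vector of fixed dimension. The theorem thus reduces to the continuity of an integral in its parameters, which follows from dominated convergence.

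The only earlier proof we know is that of LYZ. They express the first-stage objective as an integral against a point process, obtain a Poisson limit from results of \cite{C05} and \cite{R87}, and apply the convexity lemma of \cite{G96} and \cite{K99}. In the second stage, they split the posterior risk into a plug-in term and a remainder, bound the remainder by a Lipschitz condition and a truncation, apply the convexity lemma again, and pass to locally uniform convergence of the decision rules. They reach the coverage result through an optimality theorem, as in \cite{CH04}. Our proof of the limit theorem and of coverage needs only the Fubini, dominated convergence, Slutsky, continuous mapping, and portmanteau theorems in Euclidean space. It also establishes the continuity of the limiting likelihood that the original proof uses without verification.

The individual ingredients are classical. \cite{R53} studies order statistics through uniform and exponential variables, and \cite{IMR17} study ratios of ordered points under regular variation. \citet[Theorem 2.2]{DFS10} find the limit of a single extreme quantile in the frontier model. \cite{BHPW04} and \cite{CF11} use self-normalization, and \cite{MW17} exploit invariance with a fixed number of order statistics. Our three-point convexity argument is the one-dimensional form of the argument in \citet[Lemma 2]{HP93}; see also \cite{F23}. The coverage calculation goes back to \cite{P39}, and the risk bound by long uniform priors to \cite{GS51}. Our contribution is the reduction of the LYZ theorem to these elementary arguments, each of which is written out below.

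Section \ref{sec:setup} fixes the model, and Section \ref{sec:qr} treats the first stage. Section \ref{sec:infer} states the main theorem and its consequences, numbered as in LYZ. Section \ref{sec:concl} concludes. Appendices \ref{sec:pf_first}--\ref{sec:pf_main} contain the entire proof of the main theorem, and Appendices \ref{sec:pf_cor} and \ref{sec:pf_opt} derive the consequences.

We write $\convD$ for convergence in distribution and $\|\cdot\|$ for the maximum norm. For $z\in\R^L$ and $v\in\R$, $z-v$ stands for $(z_1-v,\cdots,z_L-v)$.

\section{Setup}
\label{sec:setup}
Inputs $X_i\in\R_+^{d}$ and an output $Y_i\in\R_+$ are drawn from a distribution with support $\mathbb T$. Fix an input level $x$. The frontier at $x$ is $\psi(x)=\sup\{y:(x,y)\in\mathbb T\}$.

\begin{ass}
\label{ass:iid}
The pairs $(X_i,Y_i)$, $i\geq1$, are i.i.d., and $p_0=\Prob(X_i\leq x)$ is positive.
\end{ass}

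\begin{ass}
\label{ass:FD}
Raising inputs or lowering output does not lead out of $\mathbb T$.
\end{ass}

Let $F_x(y)=\Prob(Y_i\leq y\mid X_i\leq x)$ and $q(1)=\sup\{y:F_x(y)<1\}$. Assumption \ref{ass:FD} serves only to identify $q(1)$ with $\psi(x)$, as in \cite{CFS02}; all results below concern $q(1)$. Put $\hat p=n^{-1}\sum_{i=1}^n\ind\{X_i\leq x\}$, $\rho_\tau(u)=(\tau-\ind\{u\leq0\})u$, and
\begin{equation}
\label{eq:qhat}
\hat q_n(\tau)=\argmin_q\sum_{i=1}^n\rho_\tau(Y_i-q)\ind\{X_i\leq x\}.
\end{equation}
Given positive constants $k_0,k_1,\cdots,k_L$ and $m>1$, the first-stage estimates and their normalizing factor are
$$\hat{\mathbf q}_n=\Bigl(\hat q_n\bigl(1-\tfrac{k_l}{n\hat p}\bigr)\Bigr)_{l=1}^L,\qquad
\hat\alpha_n=\Bigl(\hat q_n\bigl(1-\tfrac{k_0}{n\hat p}\bigr)-\hat q_n\bigl(1-\tfrac{mk_0}{n\hat p}\bigr)\Bigr)^{-1}.$$

\begin{ass}
\label{ass:k}
None of $k_0,mk_0,k_1,\cdots,k_L$ is an integer.
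\end{ass}

The proofs show that our statistics are well defined with probability tending to one. They may be given arbitrary values otherwise.

\section{Asymptotic Properties}
\label{sec:qr}
Write $a=\lceil k_0\rceil$, $b=\lceil mk_0\rceil$, $h_l=\lceil k_l\rceil$, and $r=\max(b,h_1,\cdots,h_L)$.

\begin{ass}
\label{ass:ev}
The endpoint $q(1)$ is finite, and there is $\xi_0<0$ such that, for every $v>0$,
$$\lim_{t\downarrow0}\frac{1-F_x(q(1)-vt)}{1-F_x(q(1)-t)}=v^{-1/\xi_0}.$$
\end{ass}

\begin{ass}
\label{ass:m}
$a<b$.
\end{ass}

Let $S_j$ be the $j$-th partial sum of i.i.d.\ standard exponential variables. For $\xi<0$, define
\begin{equation}
\label{eq:W}
T(d_1,\cdots,d_r)=-\frac{(d_{h_1},\cdots,d_{h_L})}{d_b-d_a},\qquad W(\xi)=T\bigl(S_1^{-\xi},\cdots,S_r^{-\xi}\bigr).
\end{equation}

\begin{thm}
\label{thm:first}
Under Assumptions \ref{ass:iid}--\ref{ass:m}, $1/\hat\alpha_n\to0$ a.s.\ and
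$$\tilde Z_n:=\hat\alpha_n(\hat{\mathbf q}_n-q(1))\convD\tilde Z_\infty:=W(\xi_0).$$
\end{thm}

The proof rests on the scale invariance of $T$. Because of it, no deterministic rate of convergence has to be introduced.

\section{Inference}
\label{sec:infer}
The second stage uses the density of $W(\xi)$ as a likelihood. The following formula covers every ordering of the ranks.

\begin{prop}
\label{prop:pdf}
Let $a<b$, let $a,b,h_1,\cdots,h_L$ be distinct, and put $J=\{1,\cdots,r\}\setminus\{h_1,\cdots,h_L\}$. Then $W(\xi)$ has a density $f(\cdot;\xi)$ that vanishes off $(-\infty,0)^L$ and is given on that set by
\begin{equation}
\label{eq:f}
f(z;\xi)=\int\ind\{s_1<\cdots<s_r\}\,e^{-s_r}\prod_{l=1}^L\frac{s_{h_l}}{|\xi z_l|}\,ds_J,
\qquad s_{h_l}:=\bigl(|z_l|(s_b^{-\xi}-s_a^{-\xi})\bigr)^{-1/\xi},
\end{equation}
where $s_J=(s_j)_{j\in J}$ ranges over the positive, strictly increasing vectors. For almost every $z$, $f$ is jointly continuous at $(z,\xi_0)$.
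\end{prop}

We work with this version of the density.\footnote{Nothing is lost by this choice. If $Y_i$ has a density, as LYZ suppose, then so does $\tilde Z_n$ on the event where it is defined. By Fubini's theorem, any other jointly measurable version then gives the same criterion \eqref{eq:qBE} a.s. Also, \eqref{eq:f} is lower semicontinuous in $z$ by Fatou's lemma, so an envelope for another version in Assumption \ref{ass:main}.4 is an envelope for \eqref{eq:f} on $\|z\|<M$.} The words ``almost every'' are needed: if $L=2$ and $b<h_1=h_2-1$, then $f$ jumps across $z_1=z_2$.

Let $\ell$ be a loss function, $\pi$ a prior for $q(1)$, extended by zero off its support, and $\phi$ the standard normal density. Let $\hat\xi<0$ be an estimator of $\xi_0$, $\hat\sigma>0$ a possibly random bandwidth, and $\Gamma$ a set of admissible indices. The quasi-Bayesian estimator $\hat q^{BE}$ is any measurable minimizer of
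\begin{equation}
\label{eq:qBE}
q\mapsto\int_\Gamma\int_\R\ell\bigl(\hat\alpha_n(q-\bar q)\bigr)\,f\bigl(\hat\alpha_n(\hat{\mathbf q}_n-\bar q);\xi\bigr)\,\pi(\bar q)\,\phi\Bigl(\frac{\xi-\hat\xi}{\hat\sigma}\Bigr)\,d\bar q\,d\xi.
\end{equation}
Its limit is described by
$$Q_\infty(c,z)=\int_\R\ell(c-v)f(z-v;\xi_0)\,dv,\qquad
\theta_\infty(z)=\argmin_cQ_\infty(c,z),\qquad Z_\infty^{BE}=\theta_\infty(\tilde Z_\infty).$$

\begin{ass}
\label{ass:main}
\begin{enumerate}
\item $\ell:\R\to\R$ is convex.
\item The ranks $a,b,h_1,\cdots,h_L$ are distinct.
\item $(\hat\xi,\hat\sigma)\convP(\xi_0,0)$.
\item $\Gamma\subset(-\infty,0)$ is a compact neighborhood of $\xi_0$. For each $M>0$, there is a function $H_M$ such that $f(z-v;\xi)\leq H_M(v)$ whenever $\|z\|\leq M$ and $\xi\in\Gamma$, and $\int|\ell(c-v)|H_M(v)\,dv<\infty$ for every $c$.
\item $\pi$ is bounded, and it is continuous and positive at $q(1)$.
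\item $Q_\infty(\cdot,\tilde Z_\infty)$ has a unique minimizer a.s.
\end{enumerate}
\end{ass}

Three points relate this to Assumption 6 of LYZ. First, we omit their growth bound on $\ell$, their continuity and Lipschitz conditions in $\xi$, and all of their Assumption 6.5, which bounds the decision rules and imposes a further envelope. Second, LYZ place $q(1)$ in the interior of the support of $\pi$. We read this as $\pi(q(1))>0$, as their proof does when it discards the factor $\pi(q(1))$. A prior vanishing like $|\bar q-q(1)|$ would put an extra factor $|v|$ into $Q_\infty$. Third, all the remaining conditions are theirs.

\begin{thm}
\label{thm:main}
Under Assumptions \ref{ass:iid}--\ref{ass:main}, the set of minimizers of \eqref{eq:qBE} is nonempty and bounded with probability tending to one, and
$$\hat Z_n^{BE}:=\hat\alpha_n(\hat q^{BE}-q(1))\convD Z_\infty^{BE}.$$
\end{thm}

The proof treats the bandwidth and the reciprocal of the rate as two further arguments of the criterion. For $\eta=(z,\xi,\sigma,\eps)\in\R^{L+3}$, let
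\begin{equation}
\label{eq:Q}
Q(c;\eta)=\iint\ell(c-v)\,f(z-v;\xi+\sigma u)\,\ind\{\xi+\sigma u\in\Gamma\}\,\pi(q(1)+\eps v)\,\phi(u)\,du\,dv.
\end{equation}
This function involves neither $n$ nor the data. Up to positive factors, it is the sample criterion at $\eta=(\tilde Z_n,\hat\xi,\hat\sigma,1/\hat\alpha_n)$ and the limiting criterion at $\eta=(\tilde Z_\infty,\xi_0,0,0)$.

Next, let $\hat q^{BE}(\tau)$ be the estimator under the loss $\tilde\ell_\tau(u)=(\ind\{u>0\}-\tau)u$. It is a $\tau$-quantile of the posterior.

\begin{cor}
\label{cor:cover}
Let $0<\tau'<\tau''<1$, and let Assumptions \ref{ass:iid}--\ref{ass:main} hold with $\ell=\tilde\ell_\tau$ for $\tau\in\{0.5,\tau',\tau''\}$. Then
$$\Prob\bigl(q(1)\leq\hat q^{BE}(0.5)\bigr)\to0.5\quad\text{and}\quad
\Prob\bigl(\hat q^{BE}(\tau')<q(1)<\hat q^{BE}(\tau'')\bigr)\to\tau''-\tau'.$$
\end{cor}

LYZ also assume that the limits have no atom at zero. Our proof shows that this is automatic.

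Neither result above relies on average-risk optimality, but the same tools give it. For a measurable rule $\theta:\R^L\to\R$ and a sequence of such rules, let
\begin{align*}
AR_t(\theta;\xi)&=\frac1{2t}\int_{-t}^t\int_{\R^L}\ell(\theta(z)-v)f(z-v;\xi)\,dz\,dv,\\
AAR(\{\theta_n\})&=\limsup_{t\to\infty}\limsup_{n\to\infty}AR_t(\theta_n;\hat\xi).
\end{align*}
The quasi-Bayesian rule $\theta_n^{BE}(z)$ minimizes $Q(\cdot;z,\hat\xi,\hat\sigma,1/\hat\alpha_n)$. Convergence of its risk requires a moment condition. For a nonnegative loss, Assumptions 6.1 and 6.5 of LYZ imply the following one, with $p=d_1d_2$ in their notation.

\begin{ass}
\label{ass:mom}
$\ell\geq0$, and $\E\|\tilde Z_\infty\|^p<\infty$ for some $p>0$. There are constants $C_t$ such that $\ell(\theta_n^{BE}(z)-v)\leq C_t(1+\|z\|^p)$ for all $n$, $z$, and $|v|\leq t$, whenever $\hat\xi$ lies in a fixed neighborhood of $\xi_0$.
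\end{ass}

\begin{thm}
\label{thm:opt}
Let Assumptions \ref{ass:iid}--\ref{ass:mom} hold, and put $R=\E\ell(Z_\infty^{BE})$. Almost surely, $AAR(\{\theta_n\})\geq R$ for all sequences of rules. Moreover, $AR_t(\theta_n^{BE};\hat\xi)\convP R$ for every $t>0$. If the convergence in Assumption \ref{ass:main}.3 is almost sure, then $AAR(\{\theta_n^{BE}\})=R$ a.s.
\end{thm}

LYZ state the last equality without strong consistency, but their proof takes the limit over $n$ in probability. Without strong consistency, we too claim it only in that sense.

\section{Conclusion}
\label{sec:concl}
The limit theorem of LYZ follows from an exact identity for ratios of uniform order statistics and the continuity of one deterministic integral. The argument needs fewer assumptions than the original, and it yields the validity of the posterior intervals without passing through optimality.

\appendix

\section{Proof of Theorem \ref{thm:first}}
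\label{sec:pf_first}
We first write $\tilde Z_n$ in terms of order statistics, and then compare these with uniform ones.

\medskip\noindent\textbf{Step 1:}
At $\tau=1-k/(n\hat p)$, the sum in \eqref{eq:qhat} has right derivative $k-\#\{i:X_i\leq x,\,Y_i>q\}$. For a non-integer $k<n\hat p$, its unique minimizer is therefore the $\lceil k\rceil$-th largest $Y_i$ with $X_i\leq x$. Put $D_i=q(1)-Y_i$ if $X_i\leq x$ and $D_i=\infty$ otherwise, with order statistics $D_{(1)}\leq\cdots\leq D_{(n)}$. Then
\begin{equation}
\label{eq:order}
1/\hat\alpha_n=D_{(b)}-D_{(a)},\qquad\tilde Z_n=T(D_{(1)},\cdots,D_{(r)}).
\end{equation}
The function $G(t)=\Prob(D_i<t)=p_0[1-F_x(q(1)-t)]$ is positive for $t>0$. Also $G(0+)=0$, since otherwise the limit in Assumption \ref{ass:ev} would be $1$ for all $v$. Hence, a.s., every $D_i$ is positive and $D_{(r)}\to0$. In particular, $1/\hat\alpha_n\to0$.

\medskip\noindent\textbf{Step 2:}
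Let $\gamma=-1/\xi_0$. Monotone functions that converge to a continuous limit on a compact interval do so uniformly. Thus
$$\Delta(t):=\sup_{0\leq v\leq2}\bigl|G(vt)/G(t)-v^\gamma\bigr|\to0\quad\text{as }t\downarrow0.$$
Only laws matter now, so we may take $D_i=\sup\{t:G(t)\leq U_i\}$ with $U_i$ i.i.d.\ uniform on $(0,1)$. Once $D_{(r)}$ is finite, we have $G(D_{(j)})\leq U_{(j)}\leq G(D_{(j)}+)$ for $j\leq r$, and so
$$\bigl|U_{(j)}/G(D_{(r)})-(D_{(j)}/D_{(r)})^\gamma\bigr|\leq\Delta(D_{(r)})\to0\quad\text{a.s.}$$
The case $j=r$ says that $U_{(r)}/G(D_{(r)})\to1$. Therefore $U_{(j)}/U_{(r)}-(D_{(j)}/D_{(r)})^\gamma\to0$ a.s.

For every $n\geq r$, the vectors $(U_{(j)}/U_{(r)})_{j\leq r}$ and $(S_j/S_r)_{j\leq r}$ have the same law. Indeed, $(U_{(j)})_{j\leq r}$ and $(S_j)_{j\leq r}$ both have densities on $\{0<s_1<\cdots<s_r\}$ that depend only on $s_r$, so in both cases the first $r-1$ ratios are uniform on the ordered simplex. It follows that
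$$(D_{(j)}/D_{(r)})_{j\leq r}\convD\bigl((S_j/S_r)^{-\xi_0}\bigr)_{j\leq r}.$$
The limit lies a.s.\ in the open set $\{d_a<d_b\}$, where $T$ is continuous and scale invariant. Hence $\Prob(D_{(a)}<D_{(b)})\to1$, and \eqref{eq:order} gives $\tilde Z_n\convD W(\xi_0)$. \qed

\section{Proof of Proposition \ref{prop:pdf}}
\label{sec:pf_pdf}
The density of $(S_1,\cdots,S_r)$ is $e^{-s_r}\ind\{0<s_1<\cdots<s_r\}$. Keep $s_J$, which includes $s_a$ and $s_b$, and change variables from each $s_{h_l}$ to $z_l$. Since $|\partial s_{h_l}/\partial z_l|=s_{h_l}/|\xi z_l|$, this gives \eqref{eq:f}.

Apart from the continuous factor $\prod_l|\xi z_l|^{-1}$, the integrand is at most $s_r^Le^{-s_r}$. As $s_r$ is the largest coordinate wherever the integrand is nonzero, we get the bound $C\exp(-\sum_{j\in J}s_j/(2r))$, which is integrable and free of $(z,\xi)$. For fixed $s_J$, the integrand is continuous at $(z,\xi_0)$ unless two of $s_1,\cdots,s_r$ coincide, and this confines $z$ to finitely many hyperplanes. By Fubini's theorem, for almost every $z\in(-\infty,0)^L$, the integrand is continuous at $(z,\xi_0)$ for almost every $s_J$. Dominated convergence gives the claim at such $z$. Finally, $f$ vanishes off the orthant, whose boundary is null. \qed

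\section{Proof of Theorem \ref{thm:main}}
\label{sec:pf_main}
The first step is deterministic. The second evaluates its conclusion at the sample.

\medskip\noindent\textbf{Step 1:}
By Assumption \ref{ass:main}, $Q(\cdot;\eta)$ in \eqref{eq:Q} is finite and convex for every $\eta$. Call $z$ \emph{regular} if $Q_\infty(\cdot,z)$ has a unique minimizer and $f$ is continuous at $(z-v,\xi_0)$ for almost every $v$. The second property holds for almost every $z$, by Proposition \ref{prop:pdf} and Fubini's theorem. As $\tilde Z_\infty$ has a density, Assumption \ref{ass:main}.6 shows that it is regular a.s.

Fix a regular $z$ and $M>\|z\|$, and let $\eta\to(z,\xi_0,0,0)$. The integrand in \eqref{eq:Q} is eventually dominated by $(\sup\pi)|\ell(c-v)|H_M(v)\phi(u)$. Since $\xi_0$ is interior to $\Gamma$, it converges almost everywhere to $\ell(c-v)f(z-v;\xi_0)\pi(q(1))\phi(u)$. Hence
$$Q(c;\eta)\to\pi(q(1))\,Q_\infty(c,z)\quad\text{for every }c.$$
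Put $c_0=\theta_\infty(z)$ and take $\delta>0$. Convergence at the three points $c_0$ and $c_0\pm\delta$ shows that, for all $\eta$ near $(z,\xi_0,0,0)$,
$$Q(c_0;\eta)<\min\{Q(c_0-\delta;\eta),\,Q(c_0+\delta;\eta)\}.$$
By convexity, all such $\eta$ satisfy
\begin{equation}
\label{eq:trap}
\emptyset\neq\argmin_cQ(c;\eta)\subset(c_0-\delta,c_0+\delta).
\end{equation}

\medskip\noindent\textbf{Step 2:}
Substitute $q=q(1)+c/\hat\alpha_n$, $\bar q=q(1)+v/\hat\alpha_n$, and $\xi=\hat\xi+\hat\sigma u$. Then \eqref{eq:qBE} becomes $(\hat\sigma/\hat\alpha_n)Q(c;\eta_n)$, where, by Theorem \ref{thm:first} and Slutsky's theorem,
$$\eta_n:=(\tilde Z_n,\hat\xi,\hat\sigma,1/\hat\alpha_n)\convD\eta_\infty:=(\tilde Z_\infty,\xi_0,0,0).$$
For an open set $O\subset\R$, let $A_O$ be the interior of $\{\eta:\emptyset\neq\argmin_cQ(c;\eta)\subset O\}$. By \eqref{eq:trap}, $\eta_\infty\in A_O$ whenever $\tilde Z_\infty$ is regular and $Z_\infty^{BE}\in O$. The portmanteau theorem gives
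$$\liminf_n\Prob(\hat Z_n^{BE}\in O)\geq\liminf_n\Prob(\eta_n\in A_O)\geq\Prob(\eta_\infty\in A_O)\geq\Prob(Z_\infty^{BE}\in O).$$
As $O$ is arbitrary, $\hat Z_n^{BE}\convD Z_\infty^{BE}$. The last two inequalities, with $O=(-K,K)$ and $K\to\infty$, give the assertion about the set of minimizers. \qed

\section{Proof of Corollary \ref{cor:cover}}
\label{sec:pf_cor}
For any loss, $Q_\infty(c-v,z-v)=Q_\infty(c,z)$. So if $z$ is regular, then $z-v$ is regular and $\theta_\infty(z-v)=\theta_\infty(z)-v$. Every point of $\R^L$ is uniquely $y-v$ with $y_L=0$, and this change of variables preserves Lebesgue measure. Thus, for bounded or nonnegative measurable $g$,
\begin{equation}
\label{eq:lines}
\E g(Z_\infty^{BE})=\int\Bigl[\int_\R g(\theta_\infty(y)-v)f(y-v;\xi_0)\,dv\Bigr]dy,
\end{equation}
where $y$ ranges over the regular points with $y_L=0$. (If $L=1$, the outer integral is evaluation at $y=0$.)

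Now take $\ell=\tilde\ell_\tau$. Each $H_M$ is integrable, because $\tilde\ell_\tau(1-v)+\tilde\ell_\tau(-1-v)$ is bounded away from zero. We may therefore differentiate $Q_\infty(\cdot,y)$ under the integral sign. The first-order condition at $\theta_\infty(y)$ says that the bracket in \eqref{eq:lines} vanishes for $g(u)=\ind\{u>0\}-\tau$, and equally for $g(u)=\ind\{u\geq0\}-\tau$. Hence $\Prob(Z_\infty^{BE}>0)=\Prob(Z_\infty^{BE}\geq0)=\tau$. By Theorem \ref{thm:main},
$$\Prob\bigl(q(1)<\hat q^{BE}(\tau)\bigr)\to\tau\quad\text{and}\quad\Prob\bigl(q(1)\leq\hat q^{BE}(\tau)\bigr)\to\tau.$$
The posterior has finite mass. With probability tending to one, the mass is positive, since otherwise every $q$ would minimize \eqref{eq:qBE}. The posterior CDF is then continuous, so $\hat q^{BE}(\tau')<\hat q^{BE}(\tau'')$. Subtracting the second limit at $\tau'$ from the first at $\tau''$ gives the coverage. \qed

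\section{Proof of Theorem \ref{thm:opt}}
\label{sec:pf_opt}
We prove the lower bound first, and then show that it is attained.

\medskip\noindent\textbf{Step 1:}
In $AR_t$ with $t>1$, write $z=y+s$ with $y_L=0$, and $v=s+w$. Keep only regular $y$, $|s|\leq t-\sqrt t$, and $|w|\leq\sqrt t$. As $\ell\geq0$, every rule satisfies
$$AR_t(\theta;\xi)\geq(1-t^{-1/2})\int\inf_cQ_{t,\xi}(c,y)\,dy,\qquad
Q_{t,\xi}(c,y):=\int_{-\sqrt t}^{\sqrt t}\ell(c-w)f(y-w;\xi)\,dw.$$
As $(t,\xi)\to(\infty,\xi_0)$, dominated convergence gives $Q_{t,\xi}(c,y)\to Q_\infty(c,y)$. As in \eqref{eq:trap}, the infimum is eventually attained within $\delta$ of $c_0=\theta_\infty(y)$. By convexity, it is then at least $2Q_{t,\xi}(c_0,y)-\max_\pm Q_{t,\xi}(c_0\pm\delta,y)$. Letting $\delta\downarrow0$ shows that its lower limit is at least $Q_\infty(c_0,y)$. Fatou's lemma and \eqref{eq:lines} with $g=\ell$ yield
$$\liminf_{(t,\xi)\to(\infty,\xi_0)}\ \inf_\theta AR_t(\theta;\xi)\geq R.$$
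Since $\hat\xi\to\xi_0$ a.s.\ along some subsequence, the lower bound on $AAR$ follows.

\medskip\noindent\textbf{Step 2:}
By passing to subsequences, it suffices to prove $AR_t(\theta_n^{BE};\hat\xi)\to R$ along a sample path on which $(\hat\xi,\hat\sigma,1/\hat\alpha_n)\to(\xi_0,0,0)$. Let $V$ be uniform on $[-t,t]$ and independent of the $S_j$. With the path held fixed,
$$AR_t(\theta_n^{BE};\hat\xi)=\E\,\ell\bigl(\theta_n^{BE}(W(\hat\xi)+V)-V\bigr).$$
By \eqref{eq:trap}, the argument of $\ell$ converges a.s.\ to $\theta_\infty(\tilde Z_\infty+V)-V=Z_\infty^{BE}$. In view of Assumption \ref{ass:mom}, it remains to dominate $\|W(\xi)\|^p$ for $\xi$ near $\xi_0$.

The ratios $S_1/S_a$, $A=S_a/S_b$, and $B=S_b/S_r$ are independent. Here $A\sim\mathrm{Beta}(a,b-a)$, while $B\sim\mathrm{Beta}(b,r-b)$ if $r>b$ and $B=1$ if $r=b$. With $\beta=-\xi$, \eqref{eq:W} gives
$$\frac{(AS_1/S_a)^\beta}{B^\beta(1-A^\beta)}\leq\|W(\xi)\|\leq\frac1{B^\beta(1-A^\beta)}.$$
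By the lower bound, $\E\|W(\xi_0)\|^p<\infty$ forces $p<b-a$ and, if $r>b$, also $p|\xi_0|<b$. These inequalities are strict, so $B^{-p\beta_2}(1-A^{\beta_1})^{-p}$ is integrable for some $0<\beta_1<|\xi_0|<\beta_2$. By the upper bound, it dominates $\|W(\xi)\|^p$ for $\beta\in[\beta_1,\beta_2]$. \qed

\end{document}
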